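# A Projection–Free Proof of the Representer Theorem for Multi–task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the representer theorem of Micchelli and Pontil for local minimizers in a reproducing kernel Hilbert space of vector–valued functions. The inner product with a local minimizer is a linear function of the sampled values, and the coefficients of that function are the coefficients of the kernel expansion. No interpolation problem is solved and no orthogonal projection is formed. The proof covers every finite dimensional output space. This is the full range of validity of the theorem: it was stated for arbitrary Hilbert output spaces, but we show that it fails for each infinite dimensional one. Finally, we determine the kernels and samples for which its conclusion survives in infinite dimensions.

## 1 Introduction

This paper concerns the form of a function $f:\mathcal X\to\mathcal Y$ learned by regularization from its values at finitely many points. In multi–task learning $\mathcal Y=\mathbb R^n$, with one coordinate for each task. The main theorem of Micchelli and Pontil [7, Theorem 1] says that every local minimizer is a kernel expansion centered at the sample. The functional is only required to increase strictly with the norm. It need not be convex or even continuous.

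Two arguments are in use at this level of generality. The one in [7] makes a variation, deduces that the minimizer is a minimal norm interpolant, and quotes the form of such interpolants from [8]. The other, the simplest we have found in the literature, projects the minimizer onto the span of the kernel sections. It was given for global minimizers by Schölkopf, Herbrich and Smola [10], and a variant for local minimizers appears in [3, Theorem 2.6]. Both rest on an auxiliary existence result, for an optimal interpolant of the right form or for a projection. Differentiating the functional avoids this, but only for differentiable losses.

Our observation is that the auxiliary problem can be dropped. We keep the opening variation of [7] and finish with the algebraic principle behind Lagrange multipliers: a linear functional which vanishes on the null space of a linear map is a function of that map, see e.g. [9, Lemma 3.9]. Neither ingredient is new, and both are proved in place. Related duality arguments, which pass through minimal norm interpolation, have been used in Banach spaces [6, 11, 12].

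The statement in [7] also needs a correction, since it allows $\mathcal Y$ to be any Hilbert space. Gheondea and Tilki [4] have pointed out that a related representer theorem is problematic for infinite dimensional outputs. We give an explicit counterexample to the theorem of [7] for each such $\mathcal Y$.

Section 2 fixes the notation. Section 3 contains the whole proof and compares it with the earlier ones. Section 4, on which that proof does not depend, treats infinite dimensional outputs.

## 2 Vector–valued RKHS and sampling

Let $\mathcal X$ be a set and $\mathcal Y$ a real Hilbert space, whose inner product and norm we write as $(\cdot,\cdot)$ and $|\cdot|$. We use the same symbols on $\mathcal Y^m$ and put $\mathbb N_m:=\{1,\dots,m\}$.

**Definition 1** *A real Hilbert space $\mathcal H$ of functions $\mathcal X\to\mathcal Y$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, is a reproducing kernel Hilbert space (RKHS) if there are linear maps $K_x:\mathcal Y\to\mathcal H$ such that*

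$$(y,f(x))=\langle K_xy,f\rangle,\qquad x\in\mathcal X,\ y\in\mathcal Y,\ f\in\mathcal H. \tag{2.1}$$

These are the spaces of [7], and their kernel is $K(x,t)y:=(K_ty)(x)$. We fix points $x_j\in\mathcal X$, $j\in\mathbb N_m$, and define the sampling map and its range by

$$Sf:=(f(x_j):j\in\mathbb N_m),\qquad \mathcal D:=S(\mathcal H)\subseteq\mathcal Y^m .$$

The points may repeat and the kernel may be singular.

## 3 Regularization and linear functions of the data

Given $V:\mathcal Y^m\times\mathbb R_+\to\mathbb R$, we consider the functional

$$E(f):=V(Sf,\|f\|^2),\qquad f\in\mathcal H. \tag{3.2}$$

We call $V$ *admissible* if $V(z,\cdot)$ is strictly increasing for every $z\in\mathcal Y^m$. A *local minimizer* is a function which minimizes $E$ on some ball of positive radius centered at it.

**Theorem 1** *If $\mathcal Y$ is finite dimensional, $V$ is admissible and $f_0$ is a local minimizer of $E$, then there are $c_j\in\mathcal Y$, $j\in\mathbb N_m$, such that*

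$$f_0=\sum_{j\in\mathbb N_m}K_{x_j}c_j. \tag{3.3}$$

PROOF. If $Sg=0$ then

$$E(f_0+tg)=V\big(Sf_0,\ \|f_0\|^2+2t\langle f_0,g\rangle+t^2\|g\|^2\big),$$

so $\langle f_0,g\rangle=0$, for otherwise every small $t$ of the opposite sign would lower $E$. Hence

$$\lambda(Sg):=\langle f_0,g\rangle,\qquad g\in\mathcal H, \tag{3.4}$$

is a well defined linear function on $\mathcal D$. Write it in coordinates¹ as $\lambda(z)=\sum_j(c_j,z_j)$. By (2.1),

$$\langle f_0,g\rangle=\sum_{j\in\mathbb N_m}(c_j,g(x_j))=\Big\langle\sum_{j\in\mathbb N_m}K_{x_j}c_j,\ g\Big\rangle\quad\text{for all } g\in\mathcal H, \tag{3.5}$$

which is (3.3). ∎

### 3.1 Comparison with projection and interpolation

The proof in [7] begins with our first sentence. It continues with the minimal norm property of $f_0$, the uniqueness of the minimal norm interpolant, and the form of that interpolant. All three are replaced here by the definition (3.4).

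The projection proof, in its shortest form for local minimizers, runs as follows. Let $\mathcal M$ be the space of functions of the form (3.3).

(a) Show that $f_0=u+v$ with $u\in\mathcal M$ and $v\perp\mathcal M$.

(b) Deduce from (2.1) that $Sv=0$.

(c) Obtain $\|f_0-tv\|^2=\|u\|^2+(1-t)^2\|v\|^2$ from the theorem of Pythagoras.

(d) Conclude from local minimality that $v=0$.

Our proof also uses (2.1) and compares norms along a line. The saving is step (a), which requires orthogonalizing the kernel sections, solving their possibly singular Gram system, or invoking the projection theorem. In its place we only list the coefficients of a linear function of finitely many variables, a step which involves neither the kernel nor the geometry of $\mathcal H$.

If (a) is quoted without proof, the two arguments have about the same length. The gain is in what they depend on, and it can be made precise: ours does not use the positivity of the inner product.

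**Proposition 1** *Let $\mathcal Y$ be finite dimensional and let $\mathcal H$ be any linear space of functions $\mathcal X\to\mathcal Y$ with a symmetric bilinear form satisfying (2.1). Let $V:\mathcal Y^m\times\mathbb R\to\mathbb R$ be strictly increasing in its last argument. If $f_0$ is a local minimizer of $V(Sf,\langle f,f\rangle)$ on each line through $f_0$, then (3.3) holds.*

PROOF. Repeat the proof of Theorem 1, reading $\|f\|^2$ as $\langle f,f\rangle$. The choice $g=K_xy$ in (3.5), for all $y\in\mathcal Y$, shows that the two sides of (3.3) agree at each $x$. ∎

Under these hypotheses the auxiliary results behind both earlier proofs are false. Take $\mathcal X=\{1,2\}$, $\mathcal Y=\mathbb R$, the single sample point $x_1=1$, and the space of all functions with the form

$$\langle f,g\rangle:=f(1)g(2)+f(2)g(1).$$

Equation (2.1) holds with $K_1y=(0,y)$ and $K_2y=(y,0)$. Here $\mathcal M=\mathcal M^\perp=\{f:f(1)=0\}$, so no function outside $\mathcal M$ has a decomposition as in (a). Moreover, under the constraint $f(1)=1$ the quantity $\langle f,f\rangle=2f(2)$ has no minimum. Thus projection and optimal interpolation rely on structure which the theorem does not need.

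## 4 Infinite dimensional outputs

The dimension of $\mathcal Y$ entered the proof of Theorem 1 only when $\lambda$ was written in coordinates. For arbitrary $\mathcal Y$, the function $\lambda$ in (3.4) is still well defined, and the choice $g=K_xy$ gives the exact formula

$$(y,f_0(x))=\lambda\big((K(x_j,x)y:j\in\mathbb N_m)\big),\qquad x\in\mathcal X,\ y\in\mathcal Y.$$

Whether $\lambda$ has coefficients in $\mathcal Y$ is decided by a standard range criterion, compare [2].

**Lemma 1** *For arbitrary $\mathcal Y$ and admissible $V$, a local minimizer $f_0$ has the form (3.3) if and only if $\lambda$ is bounded on $\mathcal D$. In that case $c=(c_j:j\in\mathbb N_m)$ can be chosen with $|c|$ equal to the norm of $\lambda$.*

PROOF. If (3.3) holds, then $\lambda(z)=(c,z)$ by (2.1). Conversely, a bounded $\lambda$ extends by continuity to the closure of $\mathcal D$. The Riesz lemma represents it there by a vector $c$ of the same norm, and (3.5) applies. ∎

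### 4.1 A diagonal kernel

We first show that the restriction on $\mathcal Y$ in Theorem 1 cannot be removed, even for one sample point, a continuous loss and a unique global minimizer.

**Proposition 2** *Let $\mathcal Y$ be infinite dimensional, $0<p<1$ and $0<\gamma<2^{-p}(4^{1-p}-1)$. There are an RKHS $\mathcal H$ and a vector $y_1\in\mathcal Y$ such that*

$$E(f):=|f(x_1)-y_1|^p+\gamma\|f\|^2 \tag{4.6}$$

*has a unique global minimizer, and this minimizer is not $K_{x_1}c$ for any $c\in\mathcal Y$.*

PROOF. Choose an orthonormal sequence $(e_k:k\ge1)$ in $\mathcal Y$. Let $\mathcal H$ consist of the constant functions with value $\sum_k a_ke_k$ for which the squared norm $\sum_k4^ka_k^2$ is finite. We identify each of them with its value. Then (2.1) holds with $K_xy=\sum_k4^{-k}(y,e_k)e_k$.

Put $f_0:=y_1:=\sum_k4^{-k}e_k$, so that $\|f_0\|^2=1/3$. The equation $f_0=K_{x_1}c$ would force $(c,e_k)=1$ for every $k$, contrary to Bessel's inequality.

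Now let $g=\sum_kg_ke_k\in\mathcal H$ be nonzero. The number $2g_k-4^kg_k^2$ is at most $2|g|$ and at most $4^{-k}$. It is therefore at most $(2|g|)^p\,4^{-k(1-p)}$. Summing over $k$, we get

$$\|f_0\|^2-\|f_0-g\|^2=\sum_{k\ge1}(2g_k-4^kg_k^2)\le\frac{2^p|g|^p}{4^{1-p}-1}.$$

Consequently,

$$E(f_0-g)-E(f_0)\ge\Big(1-\frac{2^p\gamma}{4^{1-p}-1}\Big)|g|^p>0.\qquad ∎$$

For example, one may take $p=\gamma=1/2$. The functional (4.6) meets every hypothesis of [7, Theorem 1]. The same space shows that the interpolation result [7, Lemma 3] does not extend to infinite dimensional $\mathcal Y$, because $f_0$ is the only function in $\mathcal H$ with value $y_1$ at $x_1$.

### 4.2 Sampling maps with closed range

We next characterize the kernels and samples for which no such example exists. This supplement uses the closed graph, open mapping and uniform boundedness theorems [9, Chapter 2], and we do not claim that it simplifies the projection argument.

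**Theorem 2** *Let $\mathcal Y$ be arbitrary. The form (3.3) holds for every admissible $V$ and every local minimizer of $E$ if and only if $\mathcal D$ is closed in $\mathcal Y^m$.*

PROOF. By (2.1) the graph of $S$ is closed, so $S$ is bounded.

Suppose that $\mathcal D$ is closed. The open mapping theorem gives a constant $C$ such that every $z\in\mathcal D$ equals $Sg$ for some $g$ with $\|g\|\le C|z|$. Hence $|\lambda(z)|\le C\|f_0\|\,|z|$, and Lemma 1 applies.

For the converse, let $\mathcal N$ be the null space of $S$. Any $f_0\in\mathcal N^\perp$ is a global minimizer of $E$ for the admissible function

$$V(z,t):=\begin{cases}t,& z=Sf_0,\\ t+\|f_0\|^2,& z\ne Sf_0.\end{cases}$$

It therefore has the form (3.3), and $|\langle f_0,g\rangle|=|(c,Sg)|\le|c|$ for all $g$ in the set $B:=\{g\in\mathcal N^\perp:|Sg|\le1\}$. So $B$ is weakly bounded in $\mathcal N^\perp$, and hence bounded. By homogeneity there is a constant $C$ with $\|g\|\le C|Sg|$ on $\mathcal N^\perp$. It follows that $\mathcal D=S(\mathcal N^\perp)$ is complete, and so closed. ∎

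### 4.3 Lipschitz losses

Alternatively, we may leave the kernel arbitrary and restrict the loss. For convex losses the expansion is known from duality, see e.g. [5], and for locally Lipschitz losses it can be derived from the nonsmooth calculus of [1]. The variation used in Theorem 1 gives it directly.

**Proposition 3** *Let $\mathcal Y$ be arbitrary, $L:\mathcal Y^m\to\mathbb R$ and $\gamma>0$, and let $f_0$ be a local minimizer of $E(f):=L(Sf)+\gamma\|f\|^2$. Suppose that, for some $C\ge0$,*

$$L(z)\le L(Sf_0)+C|z-Sf_0|$$

*for all $z$ near $Sf_0$. Then (3.3) holds with $|c|\le C/(2\gamma)$.*

PROOF. For $g\in\mathcal H$ and small $t>0$ we have

$$0\le E(f_0-tg)-E(f_0)\le Ct|Sg|-2\gamma t\langle f_0,g\rangle+\gamma t^2\|g\|^2.$$

Divide by $t$, let $t\to0$, and do the same for $-g$. This gives $|\lambda(Sg)|\le C|Sg|/(2\gamma)$, and Lemma 1 applies. ∎

In particular, the loss $\sum_{j}|f(x_j)-y_j|^p$, $p>0$, obeys the representer theorem for all output spaces, kernels, data and $\gamma>0$ exactly when $p\ge1$.

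## 5 Conclusions and future directions

We have derived the representer theorem for local minimizers from one variation and one definition, for every output space on which the theorem is true. In infinite dimensions the same argument produces a linear function of the data, and a kernel expansion exists precisely when that function is bounded. Boundedness is automatic if the sampling map has closed range, or if the functional is a locally Lipschitz loss plus a positive multiple of the squared norm. In the remaining cases it would be useful to know how well a minimizer can be approximated by expansions with coefficients of a prescribed size, in terms of the modulus of continuity of the loss.

## Footnotes

¹ Explicitly, complete a basis of $\mathcal D$ to a basis of $\mathcal Y^m\cong\mathbb R^{mn}$, where $n=\dim\mathcal Y$, and let $\lambda$ vanish on the added vectors. The entries of $c$ are the values of $\lambda$ at the $mn$ coordinate vectors.
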